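# A Complete Complexity Classification of Limit Datalog over Presburger Dominance Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit Datalog makes recursion with linear integer arithmetic decidable by keeping only the best value of each predicate, where a value is a single integer. We determine what happens when values are tuples of $d$ integers and 'best' refers to any fixed Presburger-definable partial order. For positive limit-linear programs with both min and max predicates, we obtain the exact data and combined complexity of fact entailment for every such order. In data complexity, the problem is PTime-complete for finite orders, coNP-complete for infinite orders of finite width, and undecidable for orders with an infinite antichain. Each remaining order has a computable *rank* $k<d$. The problem is then ExpTime-complete if $k=0$, and complete for the fast-growing class $\mathbf F_{k+2}$ otherwise. In particular, lexicographic optimisation does not increase complexity, Pareto optimisation over $\mathbb N^d$ is $\mathbf F_{d+1}$-complete for $d\ge2$, and an order whose data complexity exceeds ExpTime is already Tower-hard.

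## 1 Introduction

A rule language for data analysis needs recursion and arithmetic, and their unrestricted combination is undecidable [Dantsin et al., 2001]. Kaminski et al. [2017] regained decidability by letting predicates express bounds: a derived value subsumes all worse values. Entailment in their *limit-linear* programs is coNP-complete in data and coNExpTime-complete in combined complexity. Stratified negation and expressive power have since been studied as well [Kaminski et al., 2018; 2022].

In this work on limit programs, a value is one integer. Many tasks, however, involve several criteria. If each edge of a road network has a travel time and a toll, the following rules compute the costs of routes from $v_0$.

$$\to \mathit{route}(v_0,0,0) \tag{1}$$

$$\mathit{route}(x,m,n)\wedge \mathit{edge}(x,y,m',n')\to \mathit{route}(y,m+m',n+n') \tag{2}$$

An analyst may want the fastest route with ties broken by toll, or all routes that cannot be improved in one criterion without losing in the other. Each choice is a partial order that says which values subsume which. It is thus natural to ask which orders can replace $(\mathbb Z,\le)$, and at what price.

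General decidability results are available. Cathcart Burn et al. [2021] extend limit Datalog to preorders with a decidable theory in which all upward closed sets are definable, which covers $\mathbb N^d$. Blondin et al. [2017] decide coverability in effective monotone transition systems without infinite antichains. Both run two semi-decision procedures in parallel, which gives no complexity bound. Tight bounds are known for particular machine models: reachability in lossy machines with $d\ge3$ counters is $\mathbf F_d$-complete [Schmitz, 2019]. Analyses of this kind start from a given well-quasi-order, whereas even $(\mathbb Z,\le)$ is not well-founded, and a limit program uses an order and its reverse together.

We settle the question for all partial orders definable in Presburger arithmetic, for positive limit-linear programs with min and max predicates. Decidability in the absence of infinite antichains is to be expected from the results above. Our contribution is the exact complexity of every order, which we obtain in three steps. First, we show that if a derivation needs large numbers, then a single interpretation has boundary points at all smaller scales above a threshold. Second, we bound the number of such scales using an invariant that we call the rank of the order. Third, we show that every order of a given rank can simulate computations that match this bound.

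The resulting classification is effective. It shows that the bounds of Kaminski et al. [2017] hold for all orders of finite width, and that every other order is ExpTime-hard in data complexity.

The main text states the results and explains the ideas; the appendix contains the proofs.

## 2 Preliminaries

**Syntax.** We use Datalog with object and integer arguments. Numeric terms are built from integers and variables using $+$, $-$ and $\times$. A rule has a standard atom as its head, and a conjunction of standard atoms and comparisons of numeric terms as its body. Each object variable must occur in a standard body atom; as in [Kaminski et al., 2018], numeric variables need not. A program is a finite set of rules, and a dataset is a finite set of facts.

**Orders.** An *antichain* is a set of pairwise incomparable elements. The *width* of an order is the supremum of the sizes of its antichains. It can be infinite even if all antichains are finite.

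For an integer tuple $t$, let $|t|$ be the largest magnitude of its entries, or $0$ if $t$ is empty. We write $\mathbf 1$ for a tuple of ones and $\mathbf 1_i$ for the $i$-th unit vector. For tuples of natural numbers, $t\ll_K t'$ means that $Ka\le b$ for all entries $a$ of $t$ and $b$ of $t'$.

**Complexity.** Numbers are written in binary, and $\|\mathcal P\|$ is the size of $\mathcal P$. We study whether $\mathcal P\cup\mathcal D\models\alpha$ for a program $\mathcal P$, dataset $\mathcal D$ and fact $\alpha$. All three are input in combined complexity. Completeness in data complexity means membership for every fixed $\mathcal P$ and hardness for some fixed $\mathcal P$.

Let $A_2(n)=2^n$ and $A_{j+1}(n)=A_j^{(n)}(1)$, where the superscript denotes iteration. Then

$$A_j^{(T)}(N)\le A_j^{(T)}(A_{j+1}(N))=A_{j+1}(T+N). \tag{3}$$

For $j\ge3$, the class $\mathbf F_j$ consists of the problems decidable in time $A_j(p(n))$, where $p$ is computable in time bounded by a fixed iterate of $A_{j-1}$. Hardness for $\mathbf F_j$ refers to many-one reductions computable in such time. The class $\mathbf F_3$ is called Tower. An $\mathbf F_j$-hard problem is neither elementary nor in $\mathbf F_i$ for $i<j$ [Schmitz, 2016, Theorem 4.1 and Section 5].

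**Presburger arithmetic** is the first-order theory of $(\mathbb Z,+,\le,0,1)$. We use four standard facts.

- **(P1)** Each formula is effectively equivalent to a Boolean combination of linear inequalities and congruences.
- **(P2)** Each definable subset of $\mathbb Z^d$ is effectively a finite disjoint union of images of injective affine maps $\mathbb N^r\to\mathbb Z^d$ with $0\le r\le d$ [Ginsburg and Spanier, 1966; Ito, 1969; Chistikov and Haase, 2016].
- **(P3)** If an integer system $Ax\le b$ in $\nu$ variables has an integer solution, then it has one with $|x|\le(\nu+1)\Delta$, where $\Delta$ is the largest magnitude of a subdeterminant of $(A\ b)$ [Schrijver, 1986, Theorem 17.1].
- **(P4)** Solvability of such a system is decidable in time $\nu^{O(\nu)}$ times a polynomial in its size [Kannan, 1987].

## 3 Limit Programs over Dominance Orders

**Definition 1.** A *dominance order* is a Presburger-definable partial order $\preceq$ on a nonempty set $X\subseteq\mathbb Z^d$. A *$\preceq$-program* uses three kinds of predicates.

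- *Object predicates* have no numeric positions.
- *Ordinary numeric predicates* occur only in facts and in function-free body atoms.
- *Limit predicates* have exactly $d$ numeric positions, which come last. Each is either a min or a max predicate.

Each rule must be *limit-linear*: in every product, one factor contains no variables other than those occurring in ordinary numeric body atoms.

**Definition 2.** An interpretation is a set of facts in which each limit fact $B(\mathbf a,z)$ has $z\in X$. Rule instances with a limit atom whose tuple is outside $X$ are disregarded. An interpretation is *limit-closed* if, with each max (resp. min) fact $B(\mathbf a,z)$, it contains $B(\mathbf a,z')$ for all $z'\preceq z$ (resp. $z'\succeq z$). A program entails a fact if all its limit-closed models contain that fact.

Up to syntactic conventions, the order $(\mathbb Z,\le)$ gives the limit-linear programs of Kaminski et al. [2017].

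**Example 3.** The following are dominance orders.

1. The *lexicographic order* on $\mathbb Z^d$. With $d=2$ and a min predicate $\mathit{route}$, rules (1) and (2) break ties in time by toll.
2. *Additive tolerance* on $\mathbb Z$, where $z\prec z'$ if $z+5<z'$. A min predicate records individually the values within 5 of the optimum.
3. *Multiplicative tolerance* on $\mathbb N$, where $z\prec z'$ if $2z<z'$. A min predicate records individually the values within a factor of two of the optimum.
4. The componentwise, or *Pareto*, order on $\mathbb N^d$. With $d=2$ and nonnegative edge costs, rules (1) and (2) compute all optimal trade-offs.
5. The *cost–profit order* on $\mathbb N^2$, where $(m,n)\preceq(m',n')$ if $m\ge m'$ and $n\le n'$.

The Pareto order has antichains in which a small coordinate counts down while the larger ones grow rapidly. Such counters can be nested. The following definition measures the depth of nesting available in an arbitrary order. When the coordinates of $t$ are divided into blocks, $t[j]$ denotes the $j$-th block, and $t[{<}j]$ and $t[{>}j]$ denote the blocks before and after it.

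**Definition 4.** A *ladder of height* $k\ge1$ consists of an injective affine map $e\colon\mathbb N^r\to X$, a division of the $r$ coordinates into $k+1$ nonempty blocks, nonzero integer vectors $v_1,\dots,v_k$, and an integer $K\ge2$. We require that $e(t)$ and $e(t')$ are incomparable whenever, for some $j\le k$ and some integer $s$,

$$t'[{<}j]=t[{<}j],\qquad t'[j]=t[j]+sv_j,$$

$$(1,t[{<}j])\ll_K s\ll_K t[j]\ll_K t[{>}j]\ll_K t'[{>}j].$$

The *rank* of $\preceq$ is the largest height of a ladder, or $0$ if there is none.

Since $k+1\le r\le d$, the rank is less than $d$. Positive rank implies infinite width (Lemma 18), so each order falls under exactly one case of our main theorem.

**Theorem 5.** *For each fixed dominance order $\preceq$ on $X$, fact entailment for $\preceq$-programs is complete for the classes shown in cases (a)–(d), and undecidable in case (e).*

| | Order | Data complexity | Combined complexity |
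|---|---|---|---|
| (a) | $X$ finite | PTime | ExpTime |
| (b) | $X$ infinite, finite width | coNP | coNExpTime |
| (c) | infinite width, no infinite antichain, rank $0$ | ExpTime | 2ExpTime |
| (d) | no infinite antichain, rank $k\ge1$ | $\mathbf F_{k+2}$ | $\mathbf F_{k+2}$ |
| (e) | an infinite antichain | undecidable | undecidable |

*The applicable case, and the rank in case (d), are computable from a formula defining $\preceq$.*

The theorem follows from Theorems 16 and 19 and Proposition 20. It classifies the orders of Example 3 as follows.

**Corollary 6.** *In data complexity, entailment is coNP-complete for lexicographic orders and additive tolerance, ExpTime-complete for multiplicative tolerance, $\mathbf F_{d+1}$-complete for the Pareto order on $\mathbb N^d$ with $d\ge2$, and undecidable for the cost–profit order.*

Indeed, the first two orders have widths 1 and 6. Multiplicative tolerance has rank $0$ as $d=1$; each set $\{m,\dots,2m\}$ is an antichain, and each antichain is contained in such a set. The Pareto order has no infinite antichain by Dickson's lemma. The identity map with singleton blocks and $v_j=-1$ is a ladder of height $d-1$ in it. Finally, the pairs $(m,m)$ form an antichain in the cost–profit order.

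In the rest of the paper, $\preceq$ is fixed and constants may depend on it.

## 4 Bounded Characterisation of Entailment

We first choose coordinates in which the order has a simple description. A linear form with integer coefficients is *unate* if its coefficients are all nonnegative or all nonpositive. On $\mathbb N^r$, the magnitude of a unate form is at least the value of every coordinate that it involves.

**Lemma 7.** *One can compute a partition of $X$ into finitely many* cells *$e(\mathbb N^r)$, with $e$ injective and affine, and for each cell a finite set of* tests *$\lambda(t)+\mu(t')\le c$, such that*

1. *the tests satisfied by $(t,t')$ determine whether $e(t)\preceq e(t')$ and whether $e(t')\preceq e(t)$;*
2. *the forms $\lambda$, $\mu$ and $\gamma=\lambda+\mu$ are unate; and*
3. *the inequality $\gamma(t)\le c$ has the same truth value for all $t\in\mathbb N^r$.*

We fix these cells. We also fix an integer $W\ge2$ that exceeds, for each test, the sum of the magnitudes of $c$ and of all coefficients of $\lambda$ and $\mu$, and we let $L=2W$. The *norm* of $e(t)\in X$ is $|t|$.

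Following Kaminski et al. [2017], we *semi-ground* a program. That is, we replace its object variables and the variables of its ordinary numeric atoms by constants of the program and dataset in all possible ways. This preserves entailment and leaves only linear terms. The result has polynomial size in data complexity and exponential size in combined complexity.

**Definition 8.** Let $\mathcal P$ be semi-ground. A *slot* is a limit predicate $B$ together with an object tuple $\mathbf a$ with which it occurs in $\mathcal P$. Its *extension* in an interpretation $I$ is $\{z\mid B(\mathbf a,z)\in I\}$. We let $n$ be the number of slots, or $1$ if there are none.

For $R\ge0$, let $I_R$ be the least limit-closed model of those ground instances of $\mathcal P$ in which all limit atoms have tuples of norm at most $R$.

A *boundary point* of $I_R$ is a tuple $t$, together with a slot, a cell $e$ and an index $i$, such that exactly one of $e(t)$ and $e(t+\mathbf 1_i)$ lies in the extension of the slot.

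Every fact of $I_R$ is entailed. The next lemma describes what must happen if $I_R$ misses an entailed fact.

**Lemma 9.** *For a semi-ground program $\mathcal P$ and a fact $\alpha$, an integer $C\ge\max(2,n)$ with the following property is computable in polynomial time. If $\mathcal P\models\alpha$ and $\alpha\notin I_R$, then, for each integer $N$ with $C\le N\le R/C$, interpretation $I_R$ has a boundary point with $t_i\ge N$ and $|t|\le CN$.*

Intuitively, if there is no boundary point at scale $N$, then we can treat all coordinates above $N$ alike. This yields a model of the whole program, since any violated rule would already be violated at norm $CN$. The distinction between small and large coordinates is in the spirit of Rackoff [1978].

## 5 Upper Bounds for Entailment: Free Intervals

It remains to bound the number of consecutive scales at which one interpretation can have boundary points. Apart from $n$ and $C$, this depends only on the order.

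### 5.1 The Structure of Antichains

An *ordered cell* is a cell with a chosen numbering of its coordinates, and $t$ is *sorted* if $t_1\le\dots\le t_r$. Consider an ordered cell $e$ and a number $0\le q\le r$. A *$q$-test* is a test in which $\lambda$ and $\mu$ involve only the first $q$ coordinates. Points $t=(x,y)$ and $t'=(x',y')$ with $x,x'\in\mathbb N^q$ are *$q$-separated* if

$$(1,x,x')\ll_L y\ll_L y'.$$

For $q=r$, this condition is vacuous.

**Lemma 10.** *For $q$-separated points $t=(x,y)$ and $t'=(x',y')$, the outcome of comparing $e(t)$ with $e(t')$ depends only on the $q$-tests satisfied by $(x,x')$. The outcome is unchanged if $1$ is added to a coordinate of $y$, to a coordinate of $y'$, or to one of each.*

We write $x\parallel_q x'$ if this outcome is 'incomparable'. The next definition describes groups of coordinates along which one can take small steps while staying in an antichain.

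**Definition 11.** Let $0\le p\le q\le r$, let $v\in\mathbb Z^q$ be zero on its first $p$ coordinates, and let $K_v=W(|v|+1)$. A *$(p,v)$-step* is a pair $(x,x+sv)$ with $x\in\mathbb N^q$ and $s\in\mathbb N$ such that

$$(1,x_1,\dots,x_p)\ll_{K_v}s\ll_{K_v}(x_{p+1},\dots,x_q).$$

The interval $(p,q]$ is *free* if, for some such $v$, every $(p,v)$-step $(x,x')$ satisfies $x\parallel_q x'$. We let $k^*$ be the largest number of pairwise disjoint, nonempty, free intervals contained in $(0,r-1]$ in any one ordered cell.

**Lemma 12.** *All $(p,v)$-steps satisfy the same $q$-tests, and these depend on $v$ only through the signs of the numbers $\mu(v)$. In particular, a single step with $x\parallel_q x'$ shows that $(p,q]$ is free.*

The following lemma turns any sufficiently large incomparable family into an arithmetic progression. It relies on transitivity: if the small steps between two points were comparable, the two points would be comparable as well.

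**Lemma 13.** *There is a polynomial $g$ with the following property. Let $N\ge1$, and let $x^1,\dots,x^{g(N)}\in\mathbb N^q$ be sorted tuples with $x^a\parallel_q x^b$ for all $a<b$. Then there are $p\le q$ and $a$ such that $(p,q]$ is free and $x^a_h>N$ for all $h\in(p,q]$.*

Free intervals detect the properties used in Theorem 5. Item 2 below is a version of the known description of infinite cliques in Presburger relations by rays [Bergsträßer et al., 2024].

**Lemma 14.**

1. *If $(p,q]$ is free, then so is $(p',q]$ for each $p'\le p$.*
2. *There is an infinite antichain if and only if some ordered cell has a free interval of the form $(q,q]$. In that case, there is an injective affine map $\zeta\colon\mathbb N\to X$ such that $\zeta(m)$ and $\zeta(m')$ are incomparable whenever $1\ll_L m\ll_L m'$.*
3. *The width is infinite if and only if $(0,r]$ is free in some ordered cell. In that case, there is an affine map $\sigma$ such that, for each $U\ge1$, the points $\sigma(U,0),\dots,\sigma(U,U)$ are pairwise incomparable elements of $X$, and $\sigma(U,0)$ determines $U$.*
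4. *If there is no infinite antichain, then $k^*$ is at most the rank.*

### 5.2 Bounding the Numbers in Derivations

By Lemma 10, suitably separated boundary points of the same slot are incomparable, so many of them yield a free interval. Repeating this at many scales yields a second free interval below the first, and so on. Each repetition costs one level of the fast-growing hierarchy, as in the largeness arguments of Ketonen and Solovay [1981]. Since there are at most $k^*$ disjoint free intervals, the number of scales is bounded.

**Theorem 15.** *Assume that $\preceq$ has no infinite antichain. There is a constant $c$ such that, for each semi-ground $\mathcal P$ and fact $\alpha$, with $C$ as in Lemma 9, we have $\mathcal P\models\alpha$ if and only if $\alpha\in I_R$, where*

$$R=\begin{cases}C^{cn}&\text{if }k^*=0,\\ A_{k^*+2}(cC)&\text{if }k^*\ge1.\end{cases}$$

Entailment can therefore be decided by bottom-up evaluation on tuples of norm at most $R$. If the width is finite, each slot of $I_R$ is generated by boundedly many tuples, which can be guessed instead.

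**Theorem 16.** *The upper bounds in cases (a)–(d) of Theorem 5 hold. Moreover, if there is no infinite antichain, then entailment is elementary when $k^*=0$, and in $\mathbf F_{k^*+2}$ otherwise.*

## 6 Hardness of Entailment: Antichains

Closure under $\preceq$ adds facts that could corrupt a simulation. On an antichain, we can filter them out by intersecting a min and a max predicate. An *exact predicate* is like a limit predicate, but is subject to no closure condition.

**Lemma 17.** *Let $\mathcal Q$ be a program with exact predicates in place of limit predicates. A $\preceq$-program $\mathcal Q'$ with the following property is computable in polynomial time. Let $\mathcal D$ be a dataset of object and ordinary numeric facts. If each slot's extension in the least model of $\mathcal Q\cup\mathcal D$ is an antichain, then $\mathcal Q\cup\mathcal D$ and $\mathcal Q'\cup\mathcal D$ entail the same object facts.*

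With the map $\sigma$ of Lemma 14, a program can thus store arbitrary subsets of $\{0,\dots,U\}$ and simulate alternating machines in space proportional to $\log U$. What remains is to compute a large $U$.

Given a ladder of height $k$, fix a power of two $D\ge2\max(K,|v_1|,\dots,|v_k|)$. A *state* is a tuple $\omega=(M_1,s_1,\dots,M_k,s_k,M_{k+1})$, and we let $M_0=1$. It represents the point $t(\omega)$ whose blocks are $M_j\mathbf 1+s_jv_j$ for $j\le k$, followed by $M_{k+1}\mathbf 1$. Level $j\le k$ is *open* if

$$D(s_j+DM_{j-1})\le M_j.$$

The *run on input* $m\ge1$ starts with $M_j=D^{2j}m$ and $s_j=0$. While some level is open, it *advances* the largest open level $j$ by the simultaneous assignments

$$s_j:=s_j+DM_{j-1},\qquad M_i:=D^{2(i-j)}M_{k+1}\ \text{ and }\ s_i:=0\quad\text{for } i>j.$$

This adapts the usual construction of long controlled sequences in $\mathbb N^d$ [Figueira et al., 2011; Schmitz, 2019] to an arbitrary ladder.

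**Lemma 18.** *The run on input $m$ has more than $m$ states and terminates with $M_{k+1}\ge A_{k+1}(m)$. The points $e(t(\omega))$ of its states are pairwise incomparable.*

A dataset with $\ell$ objects can chain $\ell$ such runs, which gives $U\ge A_{k+2}(\ell)$.

**Theorem 19.** *The lower bounds in cases (a)–(d) of Theorem 5 hold. In case (e), entailment is undecidable for some fixed program.*

Since the two bounds meet, the rank coincides with the computable number $k^*$.

**Proposition 20.** *If there is no infinite antichain, then the rank equals $k^*$. The applicable case of Theorem 5, and the rank in case (d), are computable from a formula defining $\preceq$.*

## 7 Conclusion and Future Work

We have determined the complexity of positive limit-linear Datalog with min and max predicates over every Presburger-definable partial order. Finite width preserves the upper bounds known for $(\mathbb Z,\le)$. Among the other decidable orders, one computable number fixes the complexity.

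Three questions remain. First, our lower bounds use min and max predicates together. The upper bounds also apply to programs with only one type, but need not be tight for them when the order differs from its reverse. Second, orders of finite width are natural candidates for an extension of stability, the tractability condition of Kaminski et al. [2017]. Third, we have not determined the complexity of computing the rank.

## A Proofs for Section 4

**Proof of Lemma 7.** By (P1), the relation $z\preceq z'$ is a Boolean combination of congruences modulo some $m$ and inequalities $a(z)+b(z')\le c$, where $a$ and $b$ are linear forms. Close this set of inequalities under exchanging $z$ and $z'$.

Partition $X$ according to the residue of $z$ modulo $m$ and, for each inequality, the signs of $a(z)$, $b(z)$ and $(a+b)(z)$ and the truth value of $(a+b)(z)\le c$. Apply (P2) to each class.

On a resulting cell, substituting $z=e(t)$ and $z'=e(t')$ makes the congruences constant and turns the inequalities into tests. This gives items 1 and 3. An affine function of constant sign on $\mathbb N^r$ has a unate linear part, which gives item 2. ∎

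**Proof of Lemma 9.** For $z=e(t)$, let $z{\downarrow}N=e(\min(t_1,N),\dots,\min(t_r,N))$.

Let $\mathcal P'$ extend $\mathcal P$ with rules expressing limit-closure. For a max slot, these are $B(\mathbf a,z)\wedge\varphi\to B(\mathbf a,z')$, where $\varphi$ ranges over the disjuncts of a disjunctive normal form of $z'\preceq z$, with congruences written using fresh variables. Min slots are dual.

*Shrinking rule instances.* Let $N\ge1$. Consider a ground instance of a rule of $\mathcal P'$ whose comparisons are true and whose limit atoms have tuples $z_j=e_j(t^j)$. Form a linear system over the variables of the rule and fresh tuples $u^j$, consisting of

- the comparisons of the rule;
- equations saying that the $j$-th limit atom has tuple $e_j(u^j)$; and
- the constraint $u^j_h=t^j_h$ if $t^j_h<N$, and $u^j_h\ge N$ otherwise.

This system is solvable. Its coefficients have polynomial bit length, independently of $N$. Each right-hand side has polynomial bit length or magnitude at most $N$. A determinant is linear in each column, so (P3) gives a solution of magnitude at most $CN$, where $C$ is a power of two with polynomial exponent that depends neither on $N$ nor on the instance.

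Hence the rule has a *small instance*: its comparisons are true, and its tuples $z'_j$ have norm at most $CN$ and satisfy $z'_j{\downarrow}N=z_j{\downarrow}N$. We enlarge $C$ so that it is at least $2$, at least $n$, and at least the norm of the tuple of $\alpha$ if $\alpha$ is a limit fact.

*Building a model.* Let $C\le N\le R/C$, and assume that $I_R$ has no boundary point with $t_i\ge N$ and $|t|\le CN$. Any $z$ of norm at most $CN$ is reached from $z{\downarrow}N$ by repeatedly adding $1$ to a coordinate that is at least $N$. Thus,

(†) for each slot and each $z$ of norm at most $CN$, the extension in $I_R$ contains $z$ if and only if it contains $z{\downarrow}N$.

Let $I$ contain the object and ordinary numeric facts of $I_R$, and each $B(\mathbf a,z)$ such that $B(\mathbf a,z{\downarrow}N)\in I_R$. Suppose that the body of a ground instance of $\mathcal P'$ holds in $I$. By (†), the body of the corresponding small instance holds in $I_R$. Since $CN\le R$ and $I_R$ is limit-closed, the head of the small instance holds in $I_R$. By (†) again, the head of the original instance holds in $I$.

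So $I$ is a limit-closed model of $\mathcal P$. As $N\ge C$, it agrees with $I_R$ on $\alpha$. Hence $\mathcal P\models\alpha$ implies $\alpha\in I_R$. ∎

## B Proofs for Section 5

**Proof of Lemma 10.** Consider a test $\lambda(t)+\mu(t')\le c$ that is not a $q$-test.

If $\mu$ involves a coordinate above $q$, then $|\mu(t')|\ge2W|y|$, while $|\lambda(t)|+|c|<W|y|$. The sign of $\mu$ thus decides the test.

Otherwise, $\lambda$ involves a coordinate above $q$. Then $|\lambda(t)|\ge2W\max(1,|x'|)>|\mu(t')|+|c|$, and the sign of $\lambda$ decides the test.

Both conclusions survive the additions in the statement. The dominating term can only grow in magnitude. The remaining terms stay below $W(|y|+1)\le2W|y|$ in the first case, and are unchanged in the second. The claim follows by Lemma 7. ∎

We use transitivity in the following form.

(∗) *If all consecutive pairs of $x^0,\dots,x^m$ satisfy the same $q$-tests and $x^0\parallel_q x^m$, then $x^0\parallel_q x^1$.*

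To see this, extend the tuples $x^a$ to points $t^a$ such that $t^a$ and $t^b$ are $q$-separated for all $a<b$. By Lemma 10, all consecutive pairs compare in the same way. If they were comparable, then $e(t^0)$ and $e(t^m)$ would be comparable.

**Proof of Lemma 12.** Note that $x+sv\in\mathbb N^q$ because $K_v\ge|v|$. On a step, a $q$-test reads $\gamma(x)+s\mu(v)\le c$. There are three cases.

- If $\gamma$ involves a coordinate in $(p,q]$, then $|\gamma(x)|\ge K_vs>|s\mu(v)|+|c|$, so the sign of $\gamma$ decides the test.
- Otherwise, if $\mu(v)\ne0$, then $|s\mu(v)|\ge s>|\gamma(x)|+|c|$, so the sign of $\mu(v)$ decides the test.
- Otherwise, the test reads $\gamma(x)\le c$, whose truth value is constant by Lemma 7. ∎

**Proof of Lemma 13.** *Grouping the tuples.* For each $x^a$, one of the $q+1$ ranges $(W^jN,W^{j+1}N]$ with $0\le j\le q$ contains no coordinate of $x^a$. Choose such a $j$, put $N'=W^jN$ and $E=WN'$, and let $p$ be the number of coordinates that are at most $N'$. The other coordinates exceed $E$.

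Group the tuples by $j$, by $p$, by their first $p$ coordinates, and by their residues modulo $2E+1$. The number of groups is polynomial in $N$. By Ramsey's theorem, there is a constant $\theta\ge3$ such that any colouring of the pairs of a $\theta$-element set by tests has a monochromatic triangle. Choose $g$ so that some group has at least $\theta$ members.

In this group, write $x^a=w+u^a$, where $w$ is zero outside the first $p$ coordinates and $u^a$ is zero on them. For each $q$-test, we have $|\gamma(w)|+|c|<E$. Moreover, $\gamma$ is unate, so $\gamma(u^a)=0$ or $|\gamma(u^a)|>E$.

*Finding a pair that can be scaled.* Call $a<b$ *critical* for a $q$-test if $0<|\lambda(u^a)+\mu(u^b)|\le E$. Suppose that all three pairs among $a<b<b'$ are critical for the same test. Comparing $(a,b)$ with $(a,b')$ gives $|\mu(u^{b'}-u^b)|\le2E$. This number is divisible by $2E+1$, so it is $0$. But then $\lambda(u^b)+\mu(u^{b'})=\gamma(u^b)$, so $(b,b')$ is not critical, which is a contradiction.

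By the choice of $\theta$, some pair $a<b$ is therefore critical for no test. Let $u=u^a$ and $u'=u^b$. On $(w+Mu,w+Mu')$, a $q$-test reads

$$\gamma(w)+M(\lambda(u)+\mu(u'))\le c,$$

and its truth value is the same for all $M\ge1$. Hence $w+Mu\parallel_q w+Mu'$ for all $M\ge1$.

*Subdividing.* Let $v=u'-u$, $K=K_v$ and $s=KN'$. The points

$$w+s\big((K-i)u+iu'\big),\qquad 0\le i\le K,$$

lead from $w+Ksu$ to $w+Ksu'$. Their coordinates in $(p,q]$ are at least $Ks$, so consecutive points form $(p,v)$-steps. By Lemma 12 and (∗), the interval $(p,q]$ is free. Finally, the coordinates of $x^a$ in $(p,q]$ exceed $E>N$. ∎

**Proof of Lemma 14.** (1) Let $v$ witness that $(p,q]$ is free, and put $K=K_v$. Let $x$ be $0$ on $(0,p']$, $K^2$ on $(p',p]$, and $K^4$ on $(p,q]$. Then $(x,x+K^3v)$ is a $(p,v)$-step, so $x\parallel_q x+K^3v$. Consecutive points of the sequence $x+iKv$, for $0\le i\le K^2$, form $(p',v)$-steps. The claim follows by Lemma 12 and (∗).

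(2) If $(q,q]$ is free, then $v=0$ and $0\parallel_q0$, which forces $q<r$. We take $\zeta(m)=e(0,\dots,0,m,\dots,m)$ with $q$ zeros. The points $\zeta(L^j)$ for $j\ge1$ form an infinite antichain.

Conversely, an infinite antichain contains an infinite sequence in one cell along which each coordinate is constant or tends to infinity. Number the constant coordinates first, and let $x\in\mathbb N^q$ be their values. Two suitable members of the sequence are $q$-separated, so $x\parallel_q x$. The pair $(x,x)$ is a $(q,0)$-step, so $(q,q]$ is free.

(3) If the width is infinite, then some ordered cell has $g(1)$ sorted, pairwise incomparable points. By Lemma 13 with $q=r$ and by item 1, the interval $(0,r]$ is free.

Conversely, let $v$ witness that $(0,r]$ is free, so $r\ge1$. Put $K=K_v$ and

$$\sigma(U,s)=e(2K^2U\mathbf 1+sKv).$$

For $0\le s\le U$, all coordinates of the argument are at least $K^2U$. For $s<s'$, the two arguments differ by $K(s'-s)v$, where $K\le K(s'-s)\le KU$. They thus form a $(0,v)$-step, and their images are incomparable. Since $e$ is injective, $\sigma(U,0)$ determines $U$.

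(4) Let $k=k^*\ge1$, and take $k$ disjoint nonempty free intervals with right ends $q_1<\dots<q_k<r$. Put $q_0=0$ and $q_{k+1}=r$, and use the intervals $(q_{j-1},q_j]$ as blocks.

By item 1, each of the first $k$ blocks is free, with a witness $v_j$ that vanishes outside the block. If $v_j=0$, then $x\parallel_{q_j}x$ for some $x$, and item 2 gives an infinite antichain. So $v_j\ne0$.

Let $K=4\max_jK_{v_j}$, and let $t,t'$ be as in Definition 4. Their first $q_j$ coordinates form a $(q_{j-1},v_j)$-step $(x,x')$ with $|x'|\le2|x|$. As $K\ge2L$, the points are $q_j$-separated, and hence incomparable. We thus have a ladder of height $k$. ∎

**Proof of Theorem 15.** If $\alpha\in I_R$, then $\mathcal P\models\alpha$. Assume that $\mathcal P\models\alpha$ and $\alpha\notin I_R$; we derive a contradiction.

We regard each boundary point $t$ of $I_R$ as a point of an ordered cell in which it is sorted, and renumber its index $i$ accordingly. We say that it has *depth $h$ above $N$* if there is a *cut* $q<i$ such that $t_{q+1}\ge N$ and the ordered cell has $h$ disjoint nonempty free intervals contained in $(q,r-1]$. No point has depth $k^*+1$.

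Let $\kappa\ge1$ bound the number of pairs of an ordered cell and a cut, and let

$$T(N)=\kappa n\,(g(N)+2)^d.$$

**Claim.** *Let $N\ge1$, and let $t^1,\dots,t^{T(N)}$ be boundary points such that $t^a$ has depth $h$ above $N_a$, where $N_1\ge1$ and $N_{a+1}\ge L|t^a|$. Then one of them has depth $h+1$ above $N$.*

*Proof of the claim.* Write $g$ for $g(N)$. At least $(g+2)^d$ of the points have the same slot, ordered cell and cut $q_0$, and we keep only these.

Call a subsequence *$q$-fast* if $t^b_{q+1}\ge L|t^a|$ for all its members with $a<b$. The whole sequence is $q_0$-fast, and $q_0+1\le d$. Let $q\le q_0$ be least such that some $q$-fast subsequence has length at least $(g+2)^{q+1}$, and fix this subsequence.

Some member $u$ of it is immediately followed by $g+1$ members whose first $q$ coordinates are all less than $L|u|$. For $q=0$, this is trivial. If it failed for $q>0$, then each member $u$ with at least $g+1$ successors would have, among the next $g+1$, a member $u'$ with $u'_q\ge L|u|$. Following such members from the start would give a $(q-1)$-fast subsequence of length at least $(g+2)^{q+1}/(g+1)\ge(g+2)^q$. This contradicts the choice of $q$.

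Discard the first of these $g+1$ members. In the other $g$, the first $q$ coordinates are less than $L|u|$, and the remaining coordinates are at least $L^2|u|$. Since the subsequence is $q$-fast, any two of them, $t$ before $t'$, are $q$-separated.

Each of $t$ and $t'$ comes with two adjacent points, one inside and one outside the extension of the slot. The coordinates in which these differ are above $q$. By Lemma 10, both points of $t$ compare with both points of $t'$ exactly as $e(t)$ compares with $e(t')$. If the latter were comparable, then some point outside the extension would be below a point inside, and some point outside would be above a point inside. This contradicts limit-closure for either type of slot. So the $g$ points are pairwise incomparable.

Lemma 13, applied to their first $q$ coordinates, gives a free interval $(p,q]$ and a member whose coordinates in $(p,q]$ exceed $N$. There is no infinite antichain, so $p<q$ by Lemma 14(2). Since $q\le q_0$, the new interval is disjoint from the $h$ intervals above $q_0$. This member thus has depth $h+1$ above $N$, with cut $p$. This proves the claim.

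*Iterating the claim.* Define

$$f_0(N)=LCN,\qquad f_{h+1}(N)=f_h^{(T(N))}(N).$$

We show by induction on $h$ that, if $N\ge C$ and $f_h(N)\le R$, then some boundary point $t$ has depth $h$ above $N$ and satisfies $L|t|\le f_h(N)$. For $h=0$, this is Lemma 9 with cut $i-1$. For the inductive step, put $N_1=N$ and $N_{a+1}=f_h(N_a)$. We apply the hypothesis to each of $N_1,\dots,N_{T(N)}$, and then apply the claim.

If $R\ge f_{k^*}^{(T(1))}(C)$, we obtain in the same way $T(1)$ points of depth $k^*$, starting from $N_1=C$. The claim with $N=1$ then yields a point of depth $k^*+1$, which is a contradiction. It remains to check that the stated $R$ is this large. Note that $T(1)=O(n)$.

If $k^*=0$, then $f_0^{(T(1))}(C)=(LC)^{T(1)}C\le C^{cn}$ for a constant $c$.

Now let $k^*\ge1$. For $N\ge C\ge n$, the number $T(N)$ is bounded by a fixed polynomial in $N$. Hence $f_1(N)\le(LN)^{T(N)}N\le A_2^{(c_1)}(N)$ for a constant $c_1$. If $f_h(N)\le A_{h+1}^{(c_h)}(N)$ for all $N\ge C$, then (3) gives

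$$f_{h+1}(N)\le A_{h+2}(c_hT(N)+N)\le A_{h+2}^{(c_{h+1})}(N)$$

for a constant $c_{h+1}$. A last use of (3) yields

$$f_{k^*}^{(T(1))}(C)\le A_{k^*+2}(c_{k^*}T(1)+C)\le A_{k^*+2}(cC).\qquad∎$$

**Proof of Theorem 16.** Let $\mathcal P$ be the semi-grounding of the input. Let $\rho$ be the largest number of symbols in a rule, counting each constant as one symbol. It is constant in data complexity and polynomial in combined complexity.

The facts of $I_R$ with tuples of norm at most $R$ can be computed bottom-up. To apply a rule, we enumerate the tuples of its limit atoms and solve the remaining integer system by (P4). After each round, we close under $\preceq$ among the tuples of norm at most $R$. Deciding $\alpha\in I_R$ in this way takes time $(R+\|\mathcal P\|+\|\alpha\|)^{\mathrm{poly}(\rho)}$.

If $X$ is finite, then all norms are $0$, and $R=0$ gives case (a). Otherwise, take $R$ from Theorem 15.

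If $k^*=0$, then $\log R$ is polynomial in data and exponential in combined complexity, which gives ExpTime and 2ExpTime. If $k^*\ge1$, then the time needed to compute $R$ and to evaluate the program is elementary in $R$ and the input size. The number $C$ is elementary in the input size, so the problem is in $\mathbf F_{k^*+2}$ by (3). Cases (c) and (d) follow by Lemma 14(4).

Finally, assume that the width $w$ is finite. The rank is then $0$ by Lemma 18, whose proof uses only Definition 4. So $k^*=0$. The extension of a slot in $I_R$ is the closure of finitely many tuples of norm at most $R$. It is therefore the closure of the maximal or minimal ones among them, of which there are at most $w$.

To certify non-entailment, guess at most $w$ such generators for each slot, and a subset of the object and ordinary numeric facts occurring in $\mathcal P$. Let $I$ be the limit-closed interpretation that they generate. Check that $\alpha\notin I$, and that $I$ satisfies all rule instances with tuples of norm at most $R$. Some guess succeeds if and only if $\alpha\notin I_R$.

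By (P1), the existence of a violated instance of a rule is a disjunction of $2^{\mathrm{poly}(\rho)}$ integer systems, each with $\mathrm{poly}(\rho)$ variables and size polynomial in $\|\mathcal P\|+\log R$. By (P4), this gives coNP and coNExpTime in case (b). ∎

## C Proofs for Section 6

**Proof of Lemma 17.** For each exact predicate $B$, introduce a max predicate $B^{\max}$ and a min predicate $B^{\min}$. Replace each body atom over $B$ by the conjunction of its two copies. Replace each rule with head over $B$ by one rule for each copy.

Intersecting the two copies in a limit-closed model of $\mathcal Q'\cup\mathcal D$ gives a model of $\mathcal Q\cup\mathcal D$.

Conversely, take the least model of $\mathcal Q\cup\mathcal D$, and interpret the copies as the downward and upward closures of each extension $S$. If $a\preceq z\preceq a'$ with $a,a'\in S$, then $a=z=a'$ because $S$ is an antichain. The two closures thus intersect in $S$, and we obtain a limit-closed model of $\mathcal Q'\cup\mathcal D$. Both constructions preserve object facts. ∎

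**Proof of Lemma 18.** Throughout the run, $M_{j+1}\ge D^2M_j$ and $0\le s_j\le M_j/D$, and $M_{k+1}$ never decreases. The entries of block $j$ therefore lie between $M_j/2$ and $2M_j$.

*Incomparability.* Let $\omega$ precede $\omega'$, and let $j$ be the least level advanced between them. The two states agree on $M_1,\dots,M_j$ and $s_1,\dots,s_{j-1}$. Moreover, $s=s'_j-s_j$ satisfies $DM_{j-1}\le s\le M_j/D$, and $M'_{j+1}\ge D^2M_{k+1}$. Since $D\ge2K$, we have

$$K\cdot2M_{j-1}\le s,\qquad Ks\le \tfrac12M_j,\qquad K\cdot2M_j\le \tfrac12M_{j+1},\qquad KM_{k+1}\le \tfrac12M'_{j+1}.$$

These give the four inequalities of Definition 4, so the two points are incomparable.

*Growth.* Let $m_j=\lfloor M_j/(D^2M_{j-1})\rfloor\ge1$. This is the number of times that level $j$ can be advanced from $s_j=0$. We show the following by downward induction on $j$. From a state with $s_j=\dots=s_k=0$, the run advances only levels $j,\dots,k$ until, after finitely many steps, none of them is open; at that point,

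$$M_{k+1}\ge A_{k-j+2}(m_j)\,M_j.$$

For $j=k$, each of the $m_k$ advances multiplies $M_{k+1}$ by $D^2$, which suffices.

For $j<k$, the run consists of $m_j+1$ phases to which the hypothesis applies, separated by advances of level $j$. A phase with parameter $m_{j+1}$ ends with $M_{k+1}\ge A_{k-j+1}(m_{j+1})M_j$. The next phase has parameter $\lfloor M_{k+1}/M_j\rfloor\ge A_{k-j+1}(m_{j+1})$. The first parameter is at least $1$, so at the end

$$M_{k+1}\ge A_{k-j+1}^{(m_j+1)}(1)\,M_j\ge A_{k-j+2}(m_j)\,M_j.$$

Initially $m_1=m$, so the case $j=1$ proves the lemma. ∎

**Proof of Theorem 19.** Case (a) is inherited from plain Datalog [Dantsin et al., 2001].

*Case (b).* Take a cell with $r\ge1$. Let $K=K_{\mathbf 1}$, and let $z_m=e((K^2+Km)\mathbf 1)$ for $m\ge0$. Consecutive arguments form $(0,\mathbf 1)$-steps with $q=r$, so consecutive points all compare in the same way. They are distinct, and they are comparable by Lemma 14(3). Reversing $\preceq$ only exchanges min and max, so we may assume $z_0\prec z_1\prec\cdots$.

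Kaminski et al. [2017] prove that entailment over $(\mathbb Z,\le)$ is coNP-hard in data and coNExpTime-hard in combined complexity, and that min predicates can be eliminated. We translate their programs. Each max predicate $B$ becomes a max predicate $B^+$ and a min predicate $B^-$. A body atom $B(\mathbf a,s)$ becomes

$$B^+(\mathbf a,z_m)\wedge B^-(\mathbf a,z_{m'})\wedge(m\ge0)\wedge(m'\ge0)\wedge(s=m-m') \tag{4}$$

with fresh $m$ and $m'$. A rule or fact with head $B(\mathbf a,s)$ is replaced by rules or facts that derive $B^+(\mathbf a,z_s)$ and $B^-(\mathbf a,z_0)$ if $s\ge0$, and $B^+(\mathbf a,z_0)$ and $B^-(\mathbf a,z_{-s})$ if $s<0$.

In a limit-closed model of the translation, formula (4) defines a limit-closed model of the original program. Conversely, take a limit-closed model of the original program. For each nonempty slot with supremum $\ell$, generate $B^+$ by all $z_m$ with $m\le\max(\ell,0)$, and generate $B^-$ by $z_{\max(-\ell,0)}$. Then (4) holds exactly when $s\le\ell$, and the translated rules hold. Entailment of object facts, which is what the cited hardness proofs use, is thus preserved.

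In the remaining cases we use exact predicates and apply Lemma 17.

*Case (c).* We use alternating machines that store a queue of exactly $m$ bits, initially all zero. Each move removes the leading bit and appends a bit. A state is accepting, existential or universal, and a nonaccepting state has two moves for each leading bit.

Given a fixed alternating Turing machine and its input, one can construct in polynomial time a queue machine that simulates it whenever $m$ exceeds a constant multiple of the space used. The queue machine writes the initial configuration in a block code with a leading $1$ and an end marker. It then updates the configuration once per rotation of the queue, using a bounded buffer and skipping the unused zeros. The construction does not depend on $m$.

Let $U=2^m$, and assume that a conjunction $\mathit{bound}(U)$ holds for this value only. Read the queue as a number $0\le s<U$. Its leading bit is $b$ if $bU\le2s<bU+U$, and appending $b'$ then gives $2s-bU+b'$. We store the machine's states and moves as object facts. For all bits $b,b',b''$, universal moves are handled by the rule

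$$\begin{aligned}&\mathit{bound}(U)\wedge\mathit{all}_{b,b',b''}(x,x',x'')\wedge(bU\le2s<bU+U)\\&\quad\wedge\mathit{Acc}(x',\sigma(U,2s-bU+b'))\wedge\mathit{Acc}(x'',\sigma(U,2s-bU+b''))\to\mathit{Acc}(x,\sigma(U,s)).\end{aligned}$$

Existential moves have analogous rules with one $\mathit{Acc}$ atom in the body. For an accepting state $x$, a rule derives $\mathit{Acc}(x,\sigma(U,s))$ for all $0\le s<U$. A nullary goal is derived from $\mathit{Acc}(x,\sigma(U,0))$ for the initial state $x$.

All terms are linear, and all extensions are antichains by Lemma 14(3). The goal is entailed exactly when the machine accepts.

In data complexity, let $\mathit{bound}(2^m)$ be a fact of the dataset. We then simulate alternating polynomial space, which equals ExpTime [Chandra et al., 1981].

In combined complexity, define the successor relation on $\ell$-tuples of two objects by polynomially many Datalog rules. Give an exact predicate the value $\sigma(1,0)$ on the first tuple. If it has the value $\sigma(U,0)$ on a tuple, give it the value $\sigma(2U,0)$ on the next. All these extensions are singletons, and the last tuple supplies $U=2^{2^\ell-1}$. We thus simulate alternating exponential space, which equals 2ExpTime.

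*Case (d).* The width is infinite by Lemma 18, so the same simulation applies. It suffices to define $\mathit{bound}$ by a fixed program.

The dataset lists objects $o_1,\dots,o_\ell$ using predicates $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$. With $o_1$ we associate the run on input $1$. With each later object we associate the run whose input is the final value of $M_{k+1}$ in the preceding run.

We use exact predicates $S,S_1,\dots,S_k$. In the intended interpretation, $S(o,\cdot)$ holds on the points of all states in the run of $o$. Predicate $S_j(o,\cdot)$ holds on the points of the initial state and of the states produced by advancing a level less than $j$; all these states have $s_j=0$. By Lemma 18, each intended extension is an antichain.

For a tuple $\omega$ of variables, let $\mathit{state}(o,\omega)$ abbreviate

$$S(o,e(t(\omega)))\wedge\bigwedge_{j=1}^kS_j\big(o,e(t(\omega)[{<}j],\,M_j\mathbf 1,\,y^j)\big),$$

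where each $y^j$ is a tuple of fresh variables. In the intended interpretation, this holds exactly on the states of the run of $o$:

- For a state of the run, the $j$-th conjunct is witnessed by the most recent state recorded in $S_j$, which may be the state itself.
- Conversely, two states with the same first $j-1$ blocks have the same $M_j$. Otherwise, the least level $i$ advanced between them would be less than $j$, and their $i$-th blocks would differ as $v_i\ne0$. Since $e$ has an injective linear part, the conjuncts force the correct values of $M_1,\dots,M_k$. The point then determines each $s_j$ and $M_{k+1}$.

The program has three groups of rules.

1. For the first object, they derive $S$ and all $S_j$ on the initial state for input $1$.
2. If $\mathit{state}(o,\omega)$ holds and $j$ is the largest open level, they derive $S$ and all $S_i$ with $i>j$ on the advanced state.
3. If $\mathit{state}(o,\omega)$ and $\mathit{next}(o,o')$ hold and no level is open, they derive $S$ and all $S_j$ for $o'$ on the initial state for input $M_{k+1}$.

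All conditions and updates are linear. The intended interpretation satisfies these rules, and each of its facts is derivable by induction along the runs. So it is the least model.

Let $\mathit{bound}(U)$ say that $\mathit{state}(o,\omega)$ holds for the last object, no level is open, and $U=M_{k+1}$. This determines a unique $U$, which is a power of two. By Lemma 18,

$$U\ge A_{k+1}^{(\ell)}(1)=A_{k+2}(\ell),\qquad\text{so}\qquad\log_2U\ge A_{k+2}(\ell-1).$$

Consider a Turing machine running in time $A_{k+2}(p(|w|))$ on input $w$, with $p$ as in the definition of $\mathbf F_{k+2}$ and $p(|w|)\ge|w|$. Taking $\ell=p(|w|)+O(1)$ makes the queue long enough. This proves $\mathbf F_{k+2}$-hardness in data complexity, and hence in combined complexity.

*Case (e).* Take $\zeta$ from Lemma 14(2), and let $G\ge3L$ be a power of $5$. Store a deterministic two-counter machine in the dataset. Represent its configuration at time $\tau\ge0$, with state $x$ and counters $a$ and $b$, by the exact fact

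$$\mathit{Conf}(x,\zeta(2^a3^bG^{\tau+1})).$$

A zero test is a test of divisibility by $2$ or $3$. Each move multiplies the argument of $\zeta$ by $G$, $2G$, $3G$, $G/2$ or $G/3$. Both are expressible by a fixed set of rules with linear terms.

The first argument is at least $L$, and each move multiplies it by at least $L$, so the derived points form an antichain. A nullary fact derived from the halting state is entailed exactly when the machine halts, which is undecidable [Minsky, 1967]. ∎

**Proof of Proposition 20.** Assume that there is no infinite antichain, and let $k$ be the rank. Lemma 14(4) gives $k^*\le k$. If $k^*<k$, then entailment is $\mathbf F_{k+2}$-hard by Theorem 19. By Theorem 16, it is also elementary or in $\mathbf F_{k^*+2}$. This contradicts the strictness of the hierarchy, so $k^*=k$.

The cells and tests are computable by Lemma 7. To decide whether $(p,q]$ is free, enumerate the finitely many possible sign patterns of the numbers $\mu(v)$. For each pattern, use (P4) to decide whether some $v$ vanishing on the first $p$ coordinates realises it, and find one if so. Construct one $(p,v)$-step, extend it to a $q$-separated pair, and compare the two points. By Lemmas 10 and 12, the interval is free exactly when one of these pairs is incomparable.

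The set $X$ is finite exactly when all cells have $r=0$. Lemma 14 determines from the free intervals whether the width is infinite and whether there is an infinite antichain. The free intervals also determine $k^*$. ∎
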